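\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\waste}{\mathrm{waste}}
\newcommand{\Ex}{\mathbb{E}}

\title{Energy Optimal Data Propagation by a Local Rule\\ in Sliced, Tree and Layered Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leone, Powell and Rolim gave a centralized algorithm which, from known event rates, maximizes the lifespan of a chain of slices where a message is either passed to the next slice or ejected to the sink. We strengthen their theorem in three ways.
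(a) A local rule which knows nothing about the rates reaches the same optimum, whether or not an energy-balanced solution exists. If the event counts stay within a bounded distance of their rates, the load of every sensor stays within a constant of its lexicographically optimal value. The constant is independent of time and of the rates, although our bound on it is at least exponential in the number of sensors. This holds on a class of \emph{graded} networks, which contains slices, trees and layered networks, and for rational data it holds on no other network.
(b) On graded networks, after $t$ independent random events with generic rates, the expected maximum load of the rule is within $O(\log t)$ of the best possible in hindsight. Every choice of fixed forwarding probabilities loses $\Omega(\sqrt t)$ as soon as the bottleneck contains two sensors.
(c) When the rates are known, we compute an exact lexicographic optimum in $O(N)$ arithmetic operations for $N$ slices, and in $O(N\log N)$ for a tree.
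\end{abstract}

\section{Introduction}

In \cite{ENR}, Efthymiou, Nikoletseas and Rolim divide a wireless sensor network into slices around a sink. A slice may \emph{slide} a message to the next slice, which is cheap, or \emph{eject} it to the sink, which is expensive. They look for ejection probabilities under which all slices deplete at the same pace. In \cite{LNR} the event rates are unknown, and the sink estimates them while it adjusts the probabilities. Both papers aim at an energy-balanced solution, as does \cite{ZST}, but such a solution need not exist. In \cite{LPR}, Leone, Powell and Rolim remove this restriction. Their main theorem states that, for any batteries and any known rates, their centralized algorithm returns probabilities of maximum lifespan. The algorithm passes the surplus of each slice through all the slices below it, which takes a quadratic number of operations.

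The introduction of \cite{LPR} also proposes a distributed alternative, in which a message is handed to a neighbour whenever that neighbour is less depleted. Convergence is announced there under additional assumptions, without proof. In \cite{JLPR}, Jarry, Leone, Powell and Rolim study a rule of this kind. They give sufficient conditions for its stability and observe in simulations that it is nearly optimal. In \cite{JLNR}, Jarry, Leone, Nikoletseas and Rolim characterize algebraically the networks in which energy-balanced flows are maximal, and test on-line balancing rules numerically.

General methods also apply, since lifespan maximization is a linear program. It can be solved by distributed subgradient iterations \cite{ML} or approximated by balancing queues \cite{SL}, and a lexicographic optimum can be obtained from a sequence of linear programs \cite{HSS}. The bounds known for general exact solvers, including the strongly polynomial one announced in \cite{SPLP}, are far from linear.

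To our knowledge, it has remained open whether the local rule is optimal in the generality of the theorem of \cite{LPR}, that is, for all batteries and all rates. We prove that it is, up to an additive error (Theorem~\ref{thm:main}). If the event counts stay within $D$ of their rates, the error is $O(D+1)$, with a constant that depends only on the network. The guarantee covers every sensor: the rule also minimizes the second largest load, then the third, and so on. The proof works for all \emph{graded} networks. These include trees, and also slices made of individual sensors with arbitrary links between consecutive slices. For rational data the class cannot be enlarged (Theorem~\ref{thm:converse}). Our constants are large, at least exponential in the number of sensors, so these results concern a fixed network with large batteries.

For independent random events, the local rule does better than the strategy of \cite{LPR}, although only the latter knows the rates. For generic rates with a bottleneck of at least two sensors, the expected loss against the optimum in hindsight drops from $\Omega(\sqrt t)$ to $O(\log t)$ (Corollary~\ref{cor:random}). Finally, for known rates we compute an exact lexicographic optimum in $O(N)$ operations on slices and $O(N\log N)$ on trees (Theorem~\ref{thm:exact}).

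Several ideas are borrowed. The weights of Claim~\ref{claim:waste} are dual variables of the linear program, and Lemma~\ref{lem:stable} extends the ``no win-win'' and ``tabletop'' lemmas of \cite{LPR}. Gradedness is a condition of the kind used for balanced flows in \cite{JLNR}. Constraining an adversary on every set of nodes, and controlling the $k$ highest nodes for every $k$, follows the work of Anshelevich, Kempe and Kleinberg on load balancing \cite{AKK}. An additional difficulty here is that the weight of a sensor changes with the set it belongs to. The handling of breakpoints in Section~\ref{sec:special} is that of Johnson \cite{J} and of Kolmogorov, Pock and Rol\'inek \cite{KPR} for total variation problems.

\section{Model}

A \emph{network} consists of a sink, a set $V$ of $N$ sensors, and directed \emph{links} between distinct sensors. Sensor $i$ has the following parameters.
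\begin{itemize}
\item $b_i>0$ is its battery.
\item $c_i$ is the energy it spends to eject a message to the sink.
\item $s_i$ is the energy it spends to slide a message over one of its links.
\item $R(i)$ is its set of \emph{options}: $i$ itself and every $k$ such that $(i,k)$ is a link. Choosing the option $i$ means ejecting.
\end{itemize}

\begin{convention}
We assume $0<s_i<c_i$. A sensor whose ejection cost does not exceed its sliding cost has no reason to slide, so we delete its outgoing links and give $s_i$ any value in $(0,c_i)$. As in \cite{LPR}, only the transmission of data messages costs energy.
\end{convention}

\begin{definition}
Let $g\in\mathbb R_{\ge0}^V$ count the messages generated by the sensors. A \emph{flow} for $g$ is a family of numbers $x_{ik}\ge0$, $k\in R(i)$, such that
\begin{equation}\label{eq:cons}
\sum_{k\in R(i)}x_{ik}=g_i+\sum_{h\neq i}x_{hi}\qquad(i\in V),
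\end{equation}
where $x_{hi}=0$ if $(h,i)$ is not a link. The \emph{load} of sensor $i$ is
\[
\ell_i=\frac1{b_i}\Big(c_ix_{ii}+s_i\sum_{k\ne i}x_{ik}\Big).
\]
We write $\OPT(g)$ for the minimum of $\max_i\ell_i$ over all flows for $g$.
\end{definition}

When $g$ is a vector of rates, the \emph{lifespan} of a flow is $1/\max_i\ell_i$. The randomized strategy attached to the flow lets $i$ choose $k$ with probability proportional to $x_{ik}$.

\begin{definition}
A flow is \emph{lexicographically optimal} if its list of loads, sorted in nonincreasing order, is lexicographically smallest among the flows for $g$. In particular, such a flow has maximum lifespan.
\end{definition}

\begin{definition}
A network is \emph{graded} if there are numbers $\pi_i>0$ such that
\begin{equation}\label{eq:graded}
\pi_k=\Big(1-\frac{s_i}{c_i}\Big)\pi_i\qquad\text{for every link }(i,k).
\end{equation}
\end{definition}

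The condition involves neither batteries nor rates. Since $\pi$ decreases along links, a graded network has no directed cycle. The following networks are graded.
\begin{enumerate}
\item \emph{Trees}, with arbitrary costs. Each sensor $i$ has at most one outgoing link, to its parent $p(i)$, and there is no cycle. Put $\pi_i=1$ at the \emph{roots}, the sensors without a parent, and use (\ref{eq:graded}) outwards.
\item \emph{Slices}, the model of \cite{LPR}. Each slice is treated as one sensor, and the tree is the path $p(i)=i-1$. Sliding costs $1$ and ejecting costs $d_i^2$, where $d_i$ is the distance to the sink.
\item \emph{Layered networks}. The sensors are partitioned into layers, every link goes from a layer to the next one, and $s_i/c_i$ is constant within each layer. The links are otherwise arbitrary. Take $\pi$ constant on each layer.
\end{enumerate}

Until Theorem~\ref{thm:converse}, the network is graded and $\pi$ is fixed. For $U\subseteq V$ and $i\in U$ put
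\[
W_i^U=\begin{cases}\pi_ib_i/c_i&\text{if }R(i)\subseteq U,\\ \pi_ib_i/s_i&\text{otherwise,}\end{cases}
\qquad\text{and, for }U\ne\emptyset,\qquad
\rho_U(g)=\frac{\sum_{i\in U}\pi_ig_i}{\sum_{i\in U}W_i^U}.
\]

\begin{definition}
The choice of option $k$ by sensor $i$ is \emph{wasteful for $U$} if $k\in U$ and $R(i)\not\subseteq U$. Put $\sigma_{ik}=\pi_k$ for $k\ne i$ and $\sigma_{ii}=\pi_i(c_i/s_i-1)$. We write $\waste_U(x)$ for the sum of $\sigma_{ik}x_{ik}$ over the choices that are wasteful for $U$.
\end{definition}

Thus a choice is wasteful if it picks a member of $U$ although a non-member is available. The numbers $\sigma_{ik}$ are positive and do not depend on $U$.

\begin{claim}\label{claim:waste}
For every flow $x$ for $g$ and every $U\subseteq V$,
\[
\sum_{i\in U}W_i^U\ell_i=\sum_{i\in U}\pi_ig_i+\waste_U(x).
\]
\end{claim}

\begin{proof}
Put $\pi'_i=\pi_i$ and $w_i=W_i^U/b_i$ on $U$, and $\pi'_i=w_i=0$ outside $U$. Multiplying (\ref{eq:cons}) by $\pi_i'$ and summing gives
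\[
\sum_{i\in U}\pi_ig_i=\sum_i\pi'_ix_{ii}+\sum_{\text{links }(i,k)}(\pi'_i-\pi'_k)x_{ik}.
\]
Hence, in $\sum_UW_i^U\ell_i-\sum_U\pi_ig_i$, the coefficient of $x_{ii}$ is $w_ic_i-\pi'_i$, and that of $x_{ik}$, $k\ne i$, is $w_is_i-\pi'_i+\pi'_k$. If $R(i)\subseteq U$, both vanish, the second by (\ref{eq:graded}). If $i\in U$ and $R(i)\not\subseteq U$, they equal $\sigma_{ii}$ and $\pi'_k$. If $i\notin U$, they equal $0$ and $\pi'_k$.
\end{proof}

Our error bounds use the constants
\[
\delta=\max_i\frac{c_i}{b_i},\qquad W_+=\sum_i\frac{\pi_ib_i}{s_i},\qquad K=\frac{W_+}{\min_i\pi_ib_i/c_i}\ \ge N .
\]
For all $U$ and all $i\in U$ they satisfy
\begin{equation}\label{eq:weights}
W_i^U\ge W_+/K,\qquad \sum_{k\in U}W_k^U\le W_+,\qquad \pi_i\le\delta W_i^U .
\end{equation}

\section{The Algorithm}

\begin{convention}
Time proceeds in steps $t=1,2,\dots$ In each step at most one sensor detects an event, and the resulting message reaches the sink within that step. We write $A_i(t)$ for the number of events detected by $i$ in the first $t$ steps, and $z_i(t)$ for the energy spent by $i$ in these steps, divided by $b_i$. Thus $A(0)=z(0)=0$.
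\end{convention}

The \emph{local rule} is the one proposed in \cite{LPR,JLPR}, with consumption measured relative to the battery. A sensor $i$ which holds the message in step $t$ acts as follows.
\begin{enumerate}
\item If no $k\in R(i)$ has $z_k(t-1)<z_i(t-1)$, it ejects the message.
\item Otherwise it slides the message to a sensor $k\in R(i)$ with the smallest $z_k(t-1)$, taking the lowest index in case of a tie.
\end{enumerate}
So a sensor always chooses a least loaded option. It keeps no queue, no estimate of the rates and no tuning parameter, and it does not need to know $\pi$. The loads $z_k(t-1)$ decrease strictly along the route of the message. The route therefore visits no sensor twice, and no load grows by more than $\delta$ in one step.

\subsection{Special cases}\label{sec:special}

On trees and slices, when the rates $g$ are known, the solution to which the rule converges can be computed directly.

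\subsubsection{First Case: Trees}

We attach to each sensor continuous, nonnegative, nonincreasing, piecewise linear functions of a real variable $\lambda$. Informally, $I_i(\lambda)$ is the traffic handled by $i$ when its load is $\lambda$, and $F_i(\lambda)$ is the traffic it slides when the load of its parent is $\lambda$.

Going from the leaves to the roots, put
\[
I_i(\lambda)=g_i+\sum_{h:\,p(h)=i}F_h(\lambda),
\]
and define $u_i$ and $v_i$ by
\[
s_iI_i(u_i)=b_iu_i,\qquad c_iI_i(v_i)=b_iv_i .
\]
Since $I_i$ is continuous, nonnegative and nonincreasing, these numbers exist, are unique, and satisfy $0\le u_i\le v_i$. Let $[\lambda]_i$ be the point of $[u_i,v_i]$ closest to $\lambda$. If $i$ is not a root, put
\[
F_i(\lambda)=\frac{c_iI_i([\lambda]_i)-b_i[\lambda]_i}{c_i-s_i}.
\]
This function is nonincreasing and vanishes for $\lambda\ge v_i$, so it is nonnegative.

Then go from the roots to the leaves. At a root put $\ell_i=v_i$ and $x_{ii}=I_i(v_i)$. At any other sensor put
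\begin{equation}\label{eq:tree}
\ell_i=[\ell_{p(i)}]_i,\qquad x_{i,p(i)}=F_i(\ell_{p(i)}),\qquad x_{ii}=\frac{b_i\ell_i-s_iI_i(\ell_i)}{c_i-s_i}.
\end{equation}

To implement this, we store the scaled functions $\pi_iI_i$ and $\pi_{p(i)}F_i$. By (\ref{eq:graded}),
\begin{equation}\label{eq:scaled}
\pi_{p(i)}F_i(\lambda)=\pi_iI_i(\lambda)-\frac{\pi_ib_i}{c_i}\lambda\qquad(u_i\le\lambda\le v_i),
\end{equation}
so a stored function never has to be rescaled. A function is represented by its leftmost and rightmost affine pieces and by the multiset of its breakpoints, each labelled with its change of slope. Sensor $i$ is treated as follows.
\begin{enumerate}
\item Form $\pi_iI_i$ by merging the multisets of the children and adding $\pi_ig_i$ to the sums of their end pieces.
\item While the smallest breakpoint $\beta$ has $s_iI_i(\beta)>b_i\beta$, delete it and update the left piece. Solve for $u_i$ on that piece.
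\item While the largest breakpoint $\beta$ has $c_iI_i(\beta)<b_i\beta$, delete it and update the right piece. Solve for $v_i$ on that piece.
\item Subtract the linear term of (\ref{eq:scaled}) from both end pieces. Insert breakpoints at $u_i$ and $v_i$ which make the function constant outside $[u_i,v_i]$.
\end{enumerate}
Steps 2 and 3 delete exactly the breakpoints outside $[u_i,v_i]$, so they do not alter the function on that interval. In total there are at most $2N$ insertions, $2N$ deletions and $N$ merges. If each multiset is kept in a mergeable min-heap and a mergeable max-heap with cross pointers, each of these costs $O(\log N)$.

The loads follow from the $u_i$ and $v_i$ in linear time. The flow is then recovered from the leaves to the roots in linear time, because $I_i(\ell_i)$ is $g_i$ plus the flow that $i$ receives from its children.

\subsubsection{Second Case: Slices}

On a path there is nothing to merge, and the two inserted breakpoints are the smallest and the largest of the multiset. A sorted double-ended queue therefore replaces the heaps, and the whole computation takes $O(N)$ operations.

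\section{Analysis}

We first describe the optimal flows by a local condition. We then show that the local rule follows them.

\begin{definition}
A flow is \emph{stable} if $x_{ik}>0$ implies $\ell_k=\min_{k'\in R(i)}\ell_{k'}$.
\end{definition}

\begin{lemma}[Stable is optimal]\label{lem:stable}
In a graded network, a stable flow exists for every $g$. A flow is stable if and only if it is lexicographically optimal, and all such flows have the same load vector.
\end{lemma}

\begin{proof}
Give each sensor $i$ a probability distribution on $R(i)$. As the network is acyclic, these distributions determine a flow, whose loads depend continuously on them. Map them to the set of all families of distributions in which each sensor uses only options of least load. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which yields a stable flow.

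Let $x$ be any stable flow. Let $\lambda_1>\dots>\lambda_q$ be its distinct loads, and put $U_r=\{i:\ell_i\ge\lambda_r\}$ and $U_0=\emptyset$. Stability gives $\waste_{U_r}(x)=0$. By Claim~\ref{claim:waste}, any flow $x'$ for $g$, with loads $\ell'$, satisfies
\begin{equation}\label{eq:compare}
\sum_{i\in U_r}W_i^{U_r}(\ell'_i-\ell_i)=\waste_{U_r}(x')\ge0 .
\end{equation}

Suppose that the sorted list of $\ell'$ is lexicographically at most that of $\ell$. We show by induction that $\ell'=\ell$ on $U_r$. Assume this on $U_{r-1}$. Then $\ell'_i\le\lambda_r$ for all $i\notin U_{r-1}$. Otherwise the first $|U_{r-1}|+1$ entries of the sorted list of $\ell'$ would be entrywise at least those of $\ell$, and not all equal to them. Every term on the left of (\ref{eq:compare}) is therefore at most $0$, and so every term is $0$.

Thus $\ell'=\ell$. It follows that $x$ is lexicographically optimal and that every lexicographically optimal flow $x'$ has the loads $\ell$. By (\ref{eq:compare}), such an $x'$ has no waste for any $U_r$. If it had $x'_{ik}>0$ and $\ell_{k'}<\ell_k=\lambda_r$ for some $k'\in R(i)$, this choice would be wasteful for $U_r$. Hence $x'$ is stable.
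\end{proof}

\begin{corollary}\label{cor:minmax}
In a graded network, $\OPT(g)=\max_{U\neq\emptyset}\rho_U(g)$.
\end{corollary}

\begin{proof}
By Claim~\ref{claim:waste}, every flow has maximum load at least $\rho_U(g)$. Equality holds for a stable flow and $U=U_1$.
\end{proof}

A set attaining this maximum is called a \emph{bottleneck}.

\begin{theorem}\label{thm:exact}
For known rates, the algorithm of Section~\ref{sec:special} returns a lexicographically optimal flow. It uses $O(N)$ arithmetic operations and comparisons on slices, and $O(N\log N)$ on trees.
\end{theorem}

\begin{proof}
The operations were counted above. Let $i$ be a sensor other than a root. In (\ref{eq:tree}) we have $x_{i,p(i)}\ge0$, and $x_{ii}\ge0$ because $\ell_i\ge u_i$. Substitution gives
\[
x_{ii}+x_{i,p(i)}=I_i(\ell_i)=g_i+\sum_{h:\,p(h)=i}x_{hi},\qquad c_ix_{ii}+s_ix_{i,p(i)}=b_i\ell_i .
\]
The same equations hold at a root, without the sliding term. So $x$ is a flow with loads $\ell$. If $\ell_i>\ell_{p(i)}$, then $\ell_i=u_i$ and $x_{ii}=0$. If $\ell_i<\ell_{p(i)}$, then $\ell_i=v_i$ and $x_{i,p(i)}=0$. Hence $x$ is stable, and Lemma~\ref{lem:stable} applies.
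\end{proof}

We turn to the local rule. While the members of a set $U$ are more loaded than all other sensors, the rule wastes nothing for $U$, and Claim~\ref{claim:waste} controls a weighted average of their loads. But both the set and its weights change over time. The next lemma shows that such temporary control is enough. It assumes no relation between the weights of different sets.

\begin{lemma}[No runaway]\label{lem:runaway}
Let $J\subseteq V$ be nonempty and $B\ge0$. Let $y(0),\dots,y(T)\in\mathbb R^J$ satisfy $y(0)=0$ and $y_i(t)\le y_i(t-1)+\delta$. Say that $U\subseteq J$ is \emph{on top} at time $t$ if $y_i(t)>y_k(t)$ for all $i\in U$ and $k\in J\setminus U$. Suppose that every nonempty $U\subseteq J$ has weights $\alpha_i^U\ge1/K$, $i\in U$, of sum $1$, such that
\[
\sum_{i\in U}\alpha_i^U\big(y_i(t_1)-y_i(t_0)\big)\le B
\]
whenever $t_0<t_1$ and $U$ is on top at all times $t_0,\dots,t_1$. Then $y_i(t)\le K^{N+1}(B+\delta)$ for all $i\in J$ and $t\le T$.
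\end{lemma}

\begin{proof}
Let $n=|J|$. For $1\le k\le n$, let $M_k$ be the maximum over $0\le t\le T$ of the $k$th largest coordinate of $y(t)$, and put $M_{n+1}=0$. Since $y(0)=0$, we have $M_1\ge\dots\ge M_n\ge M_{n+1}$. Put $a_k=M_1-M_k$. We claim that
\begin{equation}\label{eq:gap}
a_{k+1}\le K(a_k+B)+\delta\qquad(1\le k\le n).
\end{equation}

This is clear if $M_k=M_{k+1}$, so assume $M_k>M_{k+1}$. Choose a time $t_1$ and a set $U$ of $k$ coordinates which are all at least $M_k$ at time $t_1$. Let $t_0\le t_1$ be the smallest time such that all coordinates in $U$ exceed $M_{k+1}$ throughout $[t_0,t_1]$. During this interval no other coordinate exceeds $M_{k+1}$. For $k<n$ this follows from the definition of $M_{k+1}$, and for $k=n$ there is no other coordinate. So $U$ is on top throughout the interval.

As $y(0)=0$ and $M_{k+1}\ge0$, we have $t_0\ge1$. By minimality of $t_0$, some $h\in U$ has $y_h(t_0-1)\le M_{k+1}$, and hence $y_h(t_0)\le M_{k+1}+\delta$. No coordinate ever exceeds $M_1$, so
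\[
\sum_{i\in U}\alpha_i^Uy_i(t_0)\le M_1-\frac{M_1-y_h(t_0)}K\le M_1-\frac{a_{k+1}-\delta}K .
\]
At time $t_1$ the same average is at least $M_k=M_1-a_k$. It has grown by at most $B$, also in the case $t_0=t_1$. This proves (\ref{eq:gap}).

Since $a_1=0$ and $n\le N\le K$, we conclude that
\[
M_1=a_{n+1}\le(KB+\delta)(1+K+\dots+K^{n-1})\le K^{N+1}(B+\delta).\qedhere
\]
\end{proof}

We can now prove the main result. Its first part assumes no rates at all, and allows the events to move around the network over time.

\begin{theorem}\label{thm:main}
Run the local rule for $T$ steps on a graded network, with arbitrary batteries and an arbitrary sequence of events. The following bounds hold for all sensors $i$ and all $t\le T$.
\begin{enumerate}
\item[(i)] Let $\Lambda$ be nondecreasing with $\Lambda(0)=0$, let $B\ge0$, and suppose that
\[
\OPT\big(A(t_1)-A(t_0)\big)\le\Lambda(t_1)-\Lambda(t_0)+B\qquad(0\le t_0<t_1\le T).
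\]
Then $z_i(t)\le\Lambda(t)+K^{N+1}(B+\delta)$.
\item[(ii)] Let $g\ge0$, and suppose that $|A_k(\tau)-g_k\tau|\le D$ for all $k\in V$ and $\tau\le T$. Then
\[
z_i(t)\le t\,\OPT(g)+K^{N+1}(2D+1)\delta .
\]
\item[(iii)] Under the hypothesis of (ii), let $\ell$ be the lexicographically optimal load vector for $g$. Then
\[
|z_i(t)-t\ell_i|\le\big(7K^{N+3}\big)^N(D+1)\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For a window $[t_0,t_1]$, write $\Delta$ for the increment of a quantity from $t_0$ to $t_1$. The messages of steps $t_0+1,\dots,t_1$ form a flow for $\Delta A$ with loads $\Delta z$, to which Claim~\ref{claim:waste} applies.

\medskip\noindent(i) Take $J=V$ and $y_i(t)=z_i(t)-\Lambda(t)$, and let $\alpha^U_i$ be proportional to $W_i^U$. By (\ref{eq:weights}), $\alpha_i^U\ge1/K$. If $U$ is on top throughout a window, the rule makes no wasteful choice for $U$ in that window. Therefore
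\[
\sum_{i\in U}\alpha_i^U\Delta z_i=\rho_U(\Delta A)\le\OPT(\Delta A)\le\Delta\Lambda+B,
\]
and Lemma~\ref{lem:runaway} gives the bound.

\medskip\noindent(ii) In every window $\Delta A_k\le g_k\Delta t+2D$. By (\ref{eq:weights}), $\rho_U(\Delta A)\le\rho_U(g)\Delta t+2D\delta$ for all nonempty $U$. By Corollary~\ref{cor:minmax}, part (i) applies with $\Lambda(t)=t\,\OPT(g)$ and $B=2D\delta$.

\medskip\noindent(iii) Define $\lambda_r$ and $U_r$ from $\ell$ as in the proof of Lemma~\ref{lem:stable}. Claim~\ref{claim:waste}, applied to a stable flow, gives for every $X\subseteq V$
\begin{equation}\label{eq:ref}
\sum_{i\in X}\pi_ig_i\le\sum_{i\in X}W_i^X\ell_i,\qquad\text{with equality if $X$ is one of the $U_r$.}
\end{equation}
Note also that $\sum_{i\in X}\pi_i\le\delta W_+$, by (\ref{eq:weights}). Put $\varepsilon=(D+1)\delta$, $e_0=0$ and
\[
e_r=\max\{|z_i(t)-t\ell_i|:\ i\in U_r,\ t\le T\}.
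\]
There are at most $N$ levels, so it suffices to prove
\begin{equation}\label{eq:level}
e_r+\varepsilon\le7K^{N+3}(e_{r-1}+\varepsilon).
\end{equation}
Fix $r$, and write $Q=U_{r-1}$, $J=V\setminus Q$ and $e=e_{r-1}$.

\emph{The waste for $Q$.} By Claim~\ref{claim:waste} and the equality in (\ref{eq:ref}), the total waste of the rule for $Q$ over the $T$ steps is
\begin{equation}\label{eq:wasteQ}
\sum_{i\in Q}W_i^Q\big(z_i(T)-T\ell_i\big)-\sum_{i\in Q}\pi_i\big(A_i(T)-Tg_i\big)\le W_+(e+D\delta).
\end{equation}

\emph{The upper bound.} Put $y_i(t)=z_i(t)-\lambda_rt$ for $i\in J$. Suppose that a nonempty $U\subseteq J$ is on top within $J$ throughout a window, and let $X=Q\cup U$. Consider a choice of $k$ by $i$, made in this window, which is wasteful for $X$. Then $i$ has an option $k'\in J\setminus U$. The rule chose a least loaded option, so $k\notin U$, and thus $k\in Q$. The choice is therefore wasteful for $Q$ as well, with the same coefficient $\sigma_{ik}$. Consequently the waste for $X$ in the window is bounded by (\ref{eq:wasteQ}). Claim~\ref{claim:waste} and (\ref{eq:ref}) now give
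\[
\sum_{i\in X}W_i^X\Delta z_i\le\sum_{i\in X}\pi_i\Delta A_i+W_+(e+D\delta)
\le\sum_{i\in X}W_i^X\ell_i\,\Delta t+W_+(e+3D\delta).
\]
For $i\in Q$ we have $\Delta z_i-\ell_i\Delta t\ge-2e$, and for $i\in U$ we have $\ell_i\le\lambda_r$. Hence
\[
\sum_{i\in U}W_i^X\Delta y_i\le3W_+(e+D\delta).
\]
Apply Lemma~\ref{lem:runaway} with $\alpha_i^U$ proportional to $W_i^{Q\cup U}$ and with $B=3K(e+D\delta)$. It shows that, for all $i\in J$ and $t\le T$,
\[
y_i(t)\le H:=3K^{N+2}(e+\varepsilon).
\]
Since $e\le H$, we obtain $z_i(t)-t\ell_i\le H$ for every $i\in U_r$.

\emph{The lower bound.} By Claim~\ref{claim:waste} and the equality in (\ref{eq:ref}),
\[
\sum_{i\in U_r}W_i^{U_r}\big(z_i(t)-t\ell_i\big)\ge\sum_{i\in U_r}\pi_i\big(A_i(t)-tg_i\big)\ge-W_+\varepsilon .
\]
Using the upper bound on all terms but one, we get $z_i(t)-t\ell_i\ge-K(H+\varepsilon)\ge-2KH$ for every $i\in U_r$. Thus $e_r\le2KH=6K^{N+3}(e+\varepsilon)$, which implies (\ref{eq:level}).
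\end{proof}

\begin{remark}
Suppose that $g\ne0$ and that the hypothesis of (ii) holds at all times. The optimal lifespan for $g$ is $1/\OPT(g)$, and under the local rule no sensor exceeds its battery as long as
\[
t\le\frac1{\OPT(g)}-K^{N+1}(2D+1)\frac{\delta}{\OPT(g)} .
\]
If all batteries are multiplied by a common factor, the first term is multiplied by that factor and the second does not change. More generally, (iii) shows that $z(t)/t\to\ell$ whenever $A(t)/t\to g$. We do not know whether the constants of Theorem~\ref{thm:main} can be made polynomial in $K$.
\end{remark}

We next compare the local rule with strategies that use fixed probabilities, such as the output of \cite{LPR}. The benchmark is $\OPT(A(t))$, which no strategy can beat even if it knows all events in advance. The linear forms $\rho_U$ are pairwise distinct, so the bottleneck is unique for all $g$ outside finitely many hyperplanes. This is what we mean by \emph{generic} rates.

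\begin{corollary}\label{cor:random}
In a graded network, let the event of each step occur at sensor $i$ with probability $g_i$, independently of the other steps, where $\sum_ig_i=1$. Suppose that $g$ has a unique bottleneck $U^*$. As $t\to\infty$, the quantity
\[
\Ex\Big[\max_iz_i(t)-\OPT(A(t))\Big]
\]
is $O(\log t)$ under the local rule. If $|U^*|\ge2$, it is $\Omega(\sqrt t)$ under every strategy in which the sensors draw their options independently from fixed distributions. The constants depend on the network and on $g$, and in the second case on the distributions.
\end{corollary}

\begin{proof}
Put $\lambda=\OPT(g)$ and $\Lambda(\tau)=\rho_{U^*}(A(\tau))$. Then $\Lambda(t)\le\OPT(A(t))$ and $\Ex\Lambda(t)=\lambda t$. Let $B\ge0$ be the maximum of $\rho_U(\Delta A)-\rho_{U^*}(\Delta A)$ over all nonempty $U$ and all windows in $[0,t]$. For $U\ne U^*$, this difference is a sum of independent, identically distributed, bounded terms of negative mean. For a small enough $\theta>0$, independent of $t$, each such term $Y$ has $\Ex e^{\theta Y}\le1$. Summing over sets and windows gives $\Ex e^{\theta B}\le2^Nt^2$, so $\Ex B=O(\log t)$ by Jensen's inequality.

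By Corollary~\ref{cor:minmax}, Theorem~\ref{thm:main}(i) applies to every outcome with this $\Lambda$ and this $B$. This proves the first statement. The window $[0,t]$ also gives
\begin{equation}\label{eq:EOPT}
\Ex\,\OPT(A(t))\le\lambda t+O(\log t).
\end{equation}

Now consider fixed distributions. The load increments of different steps are independent and identically distributed, and their mean is the load vector of a flow $x$ for $g$. If some mean load exceeds $\lambda$, the loss is linear in $t$ by (\ref{eq:EOPT}). Otherwise, Claim~\ref{claim:waste} shows that all sensors of $U^*$ have mean load $\lambda$ and that $\waste_{U^*}(x)=0$.

Suppose that, almost surely, each step adds the same load to all sensors of $U^*$. Take $i\in U^*$ with the largest $\pi_i$. No link leads to $i$ from $U^*$, and no message reaches $i$ from outside $U^*$, since that would be wasteful. So $i$ handles only its own messages. It must slide all of them, because they have to load the other members of $U^*$ too. Thus $\lambda=g_is_i/b_i=\rho_{\{i\}}(g)$, and $\{i\}$ is a second bottleneck, a contradiction.

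Hence, for some $i,k\in U^*$, the difference $z_i(t)-z_k(t)$ is a random walk with mean zero and positive variance. By the central limit theorem,
\[
\Ex\max\{z_i(t),z_k(t)\}=\lambda t+\tfrac12\Ex|z_i(t)-z_k(t)|=\lambda t+\Omega(\sqrt t).
\]
Together with (\ref{eq:EOPT}), this proves the second statement.
\end{proof}

It remains to show that gradedness is necessary.

\begin{theorem}\label{thm:converse}
Consider any network with rational batteries and costs. The following are equivalent.
\begin{enumerate}
\item The network is graded.
\item For every $g$ and every sequence of events such that $A(t)-tg$ is bounded, the local rule satisfies $\max_iz_i(t)/t\to\OPT(g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main}(iii) shows that the first statement implies the second. Suppose that the network is not graded. Then one of its connected components, with directions ignored, is not graded. We create events only there, so we may assume that the network is connected.

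The events come in rounds, and all ties are broken by index. A round first treats the links in a fixed order. For the link $(i,k)$ it does the following.
\begin{itemize}
\item While some sensor other than $k$ has load at most $z_k$, create an event at a least loaded sensor other than $k$. No sensor is less loaded than this one, so it ejects the message. The loop ends with $k$ strictly less loaded than every other sensor.
\item Create an event at $i$. The message slides to $k$, which ejects it.
\end{itemize}
After the last link, let $h$ be the current maximum load. While some load is at most $h$, create an event at a least loaded sensor, which ejects it. This ends the round. During the round every link has been used and every sensor has ejected. At its end all loads lie in $(h,h+\delta]$.

All loads are integer multiples of one rational number, so the vector of load differences at the end of a round takes finitely many values. This vector determines the next round. The process is therefore eventually periodic, and $A(t)-tg$ is bounded, where $g$ is the vector of event frequencies in a period. Averaging over a period gives a flow $x$ for $g$ in which all loads have a common value $\lambda'$ and all variables $x_{ik}$, $k\in R(i)$, are positive. Moreover $\max_iz_i(t)/t\to\lambda'$.

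Suppose that $\lambda'=\OPT(g)$. The dual of the linear program defining $\OPT(g)$ is to maximize $\sum_ig_i\pi_i$ subject to
\[
w\ge0,\qquad\sum_ib_iw_i=1,\qquad\pi_i\le c_iw_i,\qquad\pi_i-\pi_k\le s_iw_i\ \text{ for every link }(i,k).
\]
Take an optimal dual solution. By complementary slackness with $x$, the last two families of constraints hold with equality. Then $\pi$ is nonnegative, is not zero, and satisfies (\ref{eq:graded}). As the network is connected and $s_i<c_i$, all $\pi_i$ are positive. So the network is graded, a contradiction. Hence $\lambda'>\OPT(g)$.
\end{proof}

\appendix
\section{Pseudocode of the Algorithm}

The first procedure is the local rule. The second is the exact algorithm for trees and slices, with functions stored as in Section~\ref{sec:special}.

\begin{verbatim}
procedure handleMessage(i)
    k := an option in R(i) with the smallest z[k]
         (prefer i, then the lowest index)
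    if k = i then z[i] := z[i] + c[i]/b[i]; eject the message
    else          z[i] := z[i] + s[i]/b[i]; handleMessage(k)

procedure optimalFlow(tree, g)
    for each sensor i, children first
        I := g[i] + sum of F[h] over the children h of i
        solve s[i]*I(u[i]) = b[i]*u[i]
        solve c[i]*I(v[i]) = b[i]*v[i]
        F[i](L) := (c[i]*I(L) - b[i]*L) / (c[i] - s[i]) on [u[i], v[i]],
                   extended by constants on both sides
    for each sensor i, parents first
        if i is a root then load[i] := v[i]
        else load[i] := min(v[i], max(u[i], load[p(i)]))
    for each sensor i, children first
        traffic  := g[i] + sum of slide[h] over the children h of i
        slide[i] := (c[i]*traffic - b[i]*load[i]) / (c[i] - s[i])
        eject[i] := traffic - slide[i]
    return slide, eject
\end{verbatim}

\end{document}
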